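\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lno}{\preceq_{\mathrm n}}
\newcommand{\mca}{\preceq_{\mathrm c}}

\begin{document}
\title{A Short Proof of Capacity Results for the\\ Multicast Cognitive Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Benammar, Piantanida and Shamai determined the capacity region of the \emph{Multicast Cognitive Interference Channel} (CIFC) in several interference regimes, when one of the two messages has a single receiver. We give a short proof of these capacity results under their original hypotheses. The six discrete memoryless results, for \emph{very weak}, \emph{very strong} and \emph{mixed} interference, become cases of one theorem. Its direct part uses one superposition code. Its converse applies the interference condition once per channel use and receiver, and needs neither the Nair--Wang inequality nor the Csisz\'ar--K\"orner sum identity. Under analogous interference conditions the theorem allows several receivers for both messages, provided that some channel lies between the weak primary receivers and the secondary receivers in the conditional less noisy order. The Gaussian results follow from a single converse based on the entropy power inequality, together with the same code or, under weak interference with one secondary receiver, a dirty-paper code.
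\end{abstract}

\section{Introduction}
In the Cognitive Interference Channel (CIFC) of Devroye \textit{et al.}~\cite{DMT}, a primary source knows a message $W_1$, while a secondary source knows both $W_1$ and its own message $W_2$. Mari\'c \textit{et al.}~\cite{MYK} found the capacity region under very strong interference. Wu \textit{et al.}~\cite{WVA} found it under very weak interference, and the Gaussian weak interference case was settled in~\cite{WVA,JV}.

Benammar, Piantanida and Shamai~\cite{BPS} studied the multicast version, where $W_1$ must reach $N$ primary receivers and $W_2$ must reach $M$ secondary receivers. Their main result is a characterization of the capacity region, stated regime by regime. Theorems~2--4 of~\cite{BPS} treat the \emph{Multi-Primary} CIFC ($M=1$), Theorems~6--8 treat the \emph{Multi-Secondary} CIFC ($N=1$), and Theorem~5 and Corollary~2 treat Gaussian channels. (We use the numbering of the arXiv version.) Most of the direct parts specialize an inner bound with eleven inequalities and four auxiliary variables. The mixed Multi-Primary regime needs a further coding analysis.

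The main difficulty is the converse under weak interference, because one auxiliary variable must serve all receivers. In~\cite{BPS} it is overcome with the inequality of Nair and Wang~\cite[Lemma~1]{NW}. For each time $i$, that argument exchanges the past of one output for the past of another through $i-1$ intermediate sequences. Salman and Varanasi~\cite{SV} later used the same inequality for broadcast channels with nested multicast messages. An earlier route, taken by Nair and El~Gamal~\cite[Prop.~11]{NE} and Chia and El~Gamal~\cite[App.~IV]{CE}, combines the less noisy condition with the Csisz\'ar--K\"orner sum identity.

We observe that the chain rule is enough. Let $Y$ be a primary receiver under weak interference, let $Z$ be the secondary receiver, and put $U_i=(W_1,Z^{i-1})$. Weak interference implies that, given $U_i$, the letter $Y_i$ reveals no more about the future $Y_{i+1}^n$ than $Z_i$ does. Hence
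\[
H(Y_i^n|U_i)-H(Y_i|U_i)=H(Y_{i+1}^n|U_iY_i)\ \ge\ H(Y_{i+1}^n|U_iZ_i)=H(Y_{i+1}^n|U_{i+1}).
\]
Summing over $i$ gives $H(Y^n|W_1)\ge\sum_iH(Y_i|U_i)$. This is the bound that the converse requires, and $U_i$ is the same for every such $Y$.

\subsection*{Contributions and outline:}
Section~\ref{sec:def} defines the model and recalls superposition coding. In Section~\ref{sec:dm} we prove one capacity theorem for finite alphabets, which yields:
\begin{itemize}
\item the Multi-Primary capacity regions under very strong, very weak and mixed interference \cite[Thms.~2--4]{BPS};
\item the Multi-Secondary capacity regions in the corresponding three regimes \cite[Thms.~6--8]{BPS}.
\end{itemize}
To treat both classes at once we place a fictitious receiver between the two groups, as Weingarten \textit{et al.}~\cite{WLSSV} did for degraded compound broadcast channels. Section~\ref{sec:gauss} recovers the Gaussian results \cite[Thm.~5, Cor.~2]{BPS}, and Section~\ref{sec:disc} compares the proof with earlier ones.

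Beyond elementary facts, the only result used without proof is the entropy power inequality, and only in the Gaussian case. The general inner bound \cite[Thm.~1]{BPS} and the multiple description lower bounds of~\cite{BPS} are not capacity statements. We neither use nor reprove them.

\subsection*{Notations and conventions}
Logarithms are binary, rates are nonnegative, and a minimum over the empty set is $+\infty$. The input pair is $\bX=(X_1,X_2)$, its value at time $i$ is $\bX_i$, and $X_1^n,X_2^n$ are the two codewords. An \emph{output} is the output of any memoryless channel with input $\bX$. For an output $B$ we write $B_i^n=(B_i,\dots,B_n)$ and $B^n=B_1^n$. Every probability distribution (PD) $P_{UX_1X_2}$ is extended to the outputs through the channel, so that $U$ and the outputs are independent given $\bX$.

\section{Problem Definition and Inner Bound}\label{sec:def}
The Multicast CIFC is a memoryless channel $P_{Y_1\cdots Y_NZ_1\cdots Z_M|X_1X_2}$. In a code of length $n$, the messages $W_1\in[1:m_1]$ and $W_2\in[1:m_2]$ are independent and uniform, and the sources send $X_1^n(W_1)$ and $X_2^n(W_1,W_2)$. Each primary receiver $Y_j$ estimates $W_1$, and each secondary receiver $Z_k$ estimates $W_2$. Let $P_e$ be the probability that some estimate is wrong. A pair $(R_1,R_2)$ is achievable if some sequence of codes has $P_e\to0$ and $\liminf\frac1n\log m_l\ge R_l$ for $l=1,2$. The capacity region is the closure of the set of achievable pairs, and is convex by time sharing.

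Alphabets are finite except in the Gaussian model of Section~\ref{sec:gauss}. There the codewords satisfy $\|X_l^n\|^2\le nP_l$, with $P_1,P_2>0$. The converse uses this constraint only in expectation, so the results hold under either convention.

\subsection*{Inner bound by superposition coding}
We use Cover's superposition code~\cite{Cover} with cloud center $(U,X_1)$. As in~\cite{BPS}, each receiver may choose whether to decode the interference.

\begin{lemma}[Inner bound]\label{lem:sup}
Fix $(R_1,R_2)$ and a PD $P_{UX_1X_2}$. In the Gaussian model, let this PD be centered Gaussian with $\E X_l^2\le P_l$. There are codes with rates arbitrarily close to $(R_1,R_2)$ for which, with probability tending to one, each receiver $O$ recovers $W_1$ if
\begin{equation}\label{eq:one}
R_1\le I(UX_1;O),
\end{equation}
and recovers both messages if
\begin{equation}\label{eq:both}
R_2\le I(X_2;O|UX_1)\quad\text{and}\quad R_1+R_2\le I(\bX;O).
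\end{equation}
\end{lemma}
\begin{IEEEproof}
The standard argument is included in Appendix~\ref{app:sup}.
\end{IEEEproof}

\section{Capacity Results for the Discrete Memoryless Multicast CIFC}\label{sec:dm}

\subsection{Capacity region in the Mixed Very Weak/Strong Interference regime}
The interference conditions of~\cite{BPS} are the less noisy and more capable orders of K\"orner and Marton~\cite{KM}, conditioned on $X_1$. For outputs $A$ and $B$, write
\begin{align*}
B\lno A&\quad\text{if}\quad I(U;B|X_1)\le I(U;A|X_1)\ \text{ for all }P_{UX_1X_2},\\
B\mca A&\quad\text{if}\quad I(X_2;B|X_1)\le I(X_2;A|X_1)\ \text{ for all }P_{X_1X_2}.
\end{align*}
Suppose that $(F,G)$ is independent of the outputs given $\bX$, and that $G$ determines $X_1$. Applying the definitions for each value of $G$ and averaging gives
\begin{align}
B\lno A\ &\Longrightarrow\ H(F|GB)\ge H(F|GA),\label{eq:n}\\
B\mca A\ &\Longrightarrow\ I(\bX;B|G)\le I(\bX;A|G).\label{eq:c}
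\end{align}
Let $[1:N]=\cW\cup\cS$, where either set may be empty.

\begin{assumption}[Mixed weak/strong interference]\label{as:order}
There is an output $J$ such that $Y_j\lno J$ for all $j\in\cW$ and $J\lno Z_k$ for all $k\in[1:M]$. For each $j\in\cS$ there is a $k$ with $Z_k\mca Y_j$.
\end{assumption}

\begin{assumption}[Very weak or very strong interference]\label{as:very}
For every $P_{UX_1X_2}$ and every $k\in[1:M]$,
\begin{equation}\label{eq:very}
\min_{j\in\cS}I(\bX;Y_j)\le I(\bX;Z_k)\qquad\text{or}\qquad\min_{j\in\cW}I(UX_1;Y_j)\le I(UX_1;Z_k).
\end{equation}
\end{assumption}

The output $J$ need not belong to an actual receiver. The alternative that holds in~\eqref{eq:very} may depend on $k$ and on the PD.

\begin{theorem}[Mixed very weak/strong interference]\label{thm:dm}
Let $\cR$ be the set of rate pairs such that, for some $P_{UX_1X_2}$,
\begin{subequations}\label{eq:R}
\begin{align}
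R_1&\le\min_{j\in\cW}I(UX_1;Y_j),\label{eq:Ra}\\
R_2&\le\min_{k\in[1:M]}I(X_2;Z_k|UX_1),\label{eq:Rb}\\
R_1+R_2&\le\min_{j\in\cS}I(X_1X_2;Y_j).\label{eq:Rc}
\end{align}
\end{subequations}
Under Assumption~\ref{as:order}, the capacity region is contained in $\cR$. Under Assumptions~\ref{as:order} and~\ref{as:very}, it equals $\cR$.
\end{theorem}

The converse rests on the following lemma. Part~(a) is the step shown in the Introduction. Part~(b) is the classical strong interference lemma~\cite{KM,CoE}.

\begin{lemma}\label{lem:key}
Fix a code and outputs $A,B,J$, and put $U_i=(W_1,J^{i-1})$.
\begin{enumerate}
\item[(a)] If $B\lno J$, then $H(B^n|W_1)\ge\sum_{i=1}^nH(B_i|U_i)$. If $J\lno B$, the reverse inequality holds.
\item[(b)] If $B\mca A$, then $I(\bX^n;B^n|W_1)\le I(\bX^n;A^n|W_1)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Given $\bX_i$, the outputs at time $i$ are independent of the messages and the outputs at all other times, taken together. Also, $W_1$ determines $X_{1,i}$. We may therefore use~\eqref{eq:n} and~\eqref{eq:c} at time $i$.

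(a) If $B\lno J$, then~\eqref{eq:n} with $F=B_{i+1}^n$ and $G=U_i$ gives
\begin{equation}\label{eq:step}
H(B_i^n|U_i)=H(B_i|U_i)+H(B_{i+1}^n|U_iB_i)\ \ge\ H(B_i|U_i)+H(B_{i+1}^n|U_{i+1}).
\end{equation}
Sum over $i$. If $J\lno B$, the inequality in~\eqref{eq:step} is reversed.

(b) Let $F=(A^{i-1},B_{i+1}^n)$. For $O\in\{A,B\}$,
\[
I(\bX^n;FO_i|W_1)=I(\bX^n;F|W_1)+I(\bX_i;O_i|W_1F).
\]
By~\eqref{eq:c}, replacing $B_i$ with $A_i$ does not decrease this quantity. Do so for $i=1,\dots,n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dm}]
For achievability, let $(R_1,R_2)$ satisfy~\eqref{eq:R} and apply Lemma~\ref{lem:sup}.
\begin{itemize}
\item A receiver $Y_j$ with $j\in\cW$ satisfies~\eqref{eq:one}, by~\eqref{eq:Ra}.
\item A receiver $Y_j$ with $j\in\cS$ satisfies~\eqref{eq:both}, by~\eqref{eq:Rb}, \eqref{eq:c} and~\eqref{eq:Rc}.
\item A receiver $Z_k$ satisfies the first condition in~\eqref{eq:both}, by~\eqref{eq:Rb}. Under the first alternative in~\eqref{eq:very}, the sum-rate condition follows from~\eqref{eq:Rc}. Under the second, $R_1+R_2\le I(UX_1;Z_k)+I(X_2;Z_k|UX_1)=I(\bX;Z_k)$.
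\end{itemize}
The converse is obtained by inserting Lemma~\ref{lem:key} into Fano's inequality, as written out in Appendix~\ref{app:conv}.
\end{IEEEproof}

\subsection{Capacity region of the Multi-Primary CIFC}
\begin{corollary}[{\cite[Thms.~2--4]{BPS}}]
Let $M=1$ and $Z=Z_1$. Suppose that $Y_j\lno Z$ for $j\in\cW$, that $Z\mca Y_j$ for $j\in\cS$, and that Assumption~\ref{as:very} holds. Then the capacity region is $\cR$. If $\cW=\emptyset$, then $U$ may be taken constant.
\end{corollary}
\begin{IEEEproof}
Take $J=Z$. The last claim follows from $I(X_2;Z|UX_1)\le I(X_2;Z|X_1)$.
\end{IEEEproof}

The general case is the mixed regime of \cite[Thm.~4]{BPS}. Taking $\cW=\emptyset$ gives the very strong regime of \cite[Thm.~2]{BPS}, and taking $\cS=\emptyset$ covers the very weak regime of \cite[Thm.~3]{BPS}.

\subsection{Capacity region of the Multi-Secondary CIFC}
Let $N=1$ and $Y=Y_1$. Call $Z_k$ \emph{very weak} if $Y\lno Z_k$ and $I(UX_1;Y)\le I(UX_1;Z_k)$ for all PDs. Call it \emph{very strong} if $Z_k\mca Y$ and $I(\bX;Y)\le I(\bX;Z_k)$ for all PDs.

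\begin{corollary}[{\cite[Thms.~6--8]{BPS}}]
Suppose that $Z_k$ is very strong for $k\in\cK\subseteq[1:M]$ and very weak for $k\notin\cK$. If $\cK=\emptyset$, the capacity region is the union over $P_{UX_1X_2}$ of the sets
\[
R_1\le I(UX_1;Y),\qquad R_2\le\min_{k\in[1:M]}I(X_2;Z_k|UX_1).
\]
If $\cK\ne\emptyset$, it is the union over $P_{X_1X_2}$ of the sets
\[
R_2\le\min_{k\in\cK}I(X_2;Z_k|X_1),\qquad R_1+R_2\le I(X_1X_2;Y).
\]
\end{corollary}
\begin{IEEEproof}
If $\cK=\emptyset$, take $\cS=\emptyset$ and $J=Y$. Otherwise take $\cW=\emptyset$ and $J$ constant, so that Assumption~\ref{as:order} holds. For $k\notin\cK$, the choice $U=X_2$ gives
\[
I(\bX;Y)\le I(\bX;Z_k),\qquad I(X_2;Y|X_1)\le I(X_2;Z_k|X_1).
\]
By the first inequality, Assumption~\ref{as:very} holds for these $k$ too. As before, $U$ may be taken constant in~\eqref{eq:R}. By the second inequality, the minimum in~\eqref{eq:Rb} is then attained in $\cK$.
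\end{IEEEproof}

\section{Capacity Results for the Gaussian Multicast CIFC}\label{sec:gauss}
Let
\[
Y_j=X_1+b_jX_2+\xi_j,\qquad Z_k=X_2+a_kX_1+\zeta_k,
\]
with real gains and standard Gaussian noises. Write $[1:N]=\cW\cup\cS$, where $|b_j|\le1$ on $\cW$ and $|b_j|\ge1$ on $\cS$. Inputs of powers $P_1,P_2$ with $\E X_1X_2=\kappa$ produce at $Y_j$ and $Z_k$ the powers
\[
\sigma_j^2(\kappa)=1+P_1+b_j^2P_2+2b_j\kappa,\qquad\tau_k^2(\kappa)=1+a_k^2P_1+P_2+2a_k\kappa.
\]

\begin{theorem}[Gaussian Multicast CIFC]\label{thm:g}
The capacity region is contained in the set $\cG$ of rate pairs such that
\begin{subequations}\label{eq:G}
\begin{align}
R_1&\le\min_{j\in\cW}\frac12\log\frac{\sigma_j^2(\kappa)}{1+b_j^2p},\label{eq:Ga}\\
R_2&\le\frac12\log(1+p),\label{eq:Gb}\\
R_1+R_2&\le\min_{j\in\cS}\frac12\log\sigma_j^2(\kappa),\label{eq:Gc}
\end{align}
\end{subequations}
for some $p,\kappa$ with $0\le p\le P_2-\kappa^2/P_1$. It equals $\cG$ in each of the following regimes:
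\begin{enumerate}
\item \emph{Very strong or mixed interference:} $\min_{j\in\cS}\sigma_j^2(\kappa)\le\tau_k^2(\kappa)$ for all $k$ and all $|\kappa|\le\sqrt{P_1P_2}$.
\item \emph{Weak interference:} $\cS=\emptyset$ and $M=1$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:g}. The converse is Bergmans' entropy power argument~\cite{Bergmans}, which~\cite{BPS} also uses, together with data processing for $j\in\cS$. Regime~1) is achieved by Lemma~\ref{lem:sup}, and regime~2) by Costa's dirty-paper code~\cite{Costa}, as in~\cite{WVA,JV,BPS}.
\end{IEEEproof}

To obtain the statements of~\cite{BPS}, note that
\[
\sigma_j^2(\kappa)-\tau_k^2(\kappa)=(1-a_k^2)P_1+(b_j^2-1)P_2+2(b_j-a_k)\kappa,
\]
so the condition in regime~1) is the one imposed there. Substitute $p=\eta P_2$ and $\kappa=\rho\sqrt{(1-\eta)P_1P_2}$, with $\eta\in[0,1]$ and $|\rho|\le1$. For $M=1$ this gives parts~2) and~3) of \cite[Thm.~5]{BPS}. Part~1) is the case $\cW=\emptyset$, where $p=P_2-\kappa^2/P_1$ is optimal. The case $N=1$, $\cW=\emptyset$, where $\rho=\operatorname{sign}b_1$ is optimal, gives \cite[Cor.~2]{BPS}.

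\section{Comments and Discussion}\label{sec:disc}
\subsection{Relation to earlier proofs}
For $B\lno J$, the Nair--Wang argument shows that $I(B^{i-1};B_i|W_1)\le I(J^{i-1};B_i|W_1)$ for each $i$, and likewise in the reverse direction. Lemma~\ref{lem:key}(a) is the sum of these inequalities, so its statement is not new. The simplification is that the converse needs only the sum, and the sum has the direct proof~\eqref{eq:step}. The termwise proof runs over two time indices and uses the order $n(n-1)/2$ times. Step~\eqref{eq:step} runs over one index and uses it once per letter.

The closest earlier argument we know is that of~\cite{NE,CE}, for two receivers that are less noisy than a third. Blocks of future outputs occur there too. They enter through the sum identity and are then removed by the order. In~\eqref{eq:step} the order is applied directly, and the same line covers both directions.

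For finite alphabets, the direct part needs no rate splitting, binning or Fourier--Motzkin elimination. The reason is that $U^n$ and $X_1^n$ both depend on $W_1$ alone, so they can be drawn together as one codeword. In the Gaussian very strong regime, data processing replaces the outer bound of~\cite{RTD} and its optimization over the noise correlation.

\subsection{Future line of work}
When $N=1$ or $M=1$, the output $J$ adds nothing to the hypotheses of~\cite{BPS}, since it is an actual receiver or a constant. When $|\cW|>1$ and $M>1$, it would be of interest to assume only that $Y_j\lno Z_k$ for all $j\in\cW$ and all $k$. Our proof does not decide that case.

\appendices

\section{Basic Properties and Results}\label{app:basic}
\emph{Fano's inequality.} For a code, put $r_l=\frac1n\max\{0,(1-P_e)\log m_l-1\}$. Fano's inequality and the independence of the messages give, for all $j$ and $k$,
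\begin{equation}\label{eq:fano}
nr_1\le I(W_1;Y_j^n),\qquad nr_2\le I(W_2;Z_k^n|W_1)\le I(\bX^n;Z_k^n|W_1).
\end{equation}
Adding these bounds shows that
\begin{equation}\label{eq:sum}
I(\bX^n;Z_k^n|W_1)\le I(\bX^n;Y_j^n|W_1)\ \Longrightarrow\ n(r_1+r_2)\le I(\bX^n;Y_j^n).
\end{equation}
Codes achieving $(R_1,R_2)$ have $\liminf r_l\ge R_l$. So a closed region that is stable under lowering the rates is an outer bound if it contains $(r_1,r_2)$ for every code.

\emph{Threshold decoding} (Shannon~\cite{Shannon}). Fix $\epsilon>0$ and a PD $P_{ABG}$. Using densities in the Gaussian case, put
\[
\imath(a^n;b^n|g^n)=\sum_{i=1}^n\log\frac{P(b_i|a_i,g_i)}{P(b_i|g_i)}.
\]
Say that $a^n$ \emph{matches} $b^n$ given $g^n$ if $\imath>n(I(A;B|G)-\epsilon/4)$. We omit $G$ when it is constant. An i.i.d.\ triple drawn from $P_{ABG}$ matches with probability tending to one, by the law of large numbers. If $(b^n,g^n)$ is fixed and $\tilde A^n\sim\prod_iP_{A|G}(\cdot|g_i)$, then $\E\,2^{\imath(\tilde A^n;b^n|g^n)}=1$. Markov's inequality then gives
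\begin{equation}\label{eq:false}
\mathbb P\{\tilde A^n\text{ matches }b^n\text{ given }g^n\}\le2^{-n(I(A;B|G)-\epsilon/4)}.
\end{equation}

\emph{Power constraints.} It suffices that $\|X_l^n\|^2\le n(1+\delta)P_l$ hold with probability tending to one, for arbitrarily small $\delta>0$. Each source can replace the offending codewords by zero and append $\lceil\delta n\rceil$ zeros to every codeword. The loss of rate vanishes with $\delta$.

\section{Proof of Lemma~\ref{lem:sup}: Inner Bound}\label{app:sup}
Let $C=(U,X_1)$ and $m_l=\lceil2^{n(R_l-\epsilon)}\rceil$. Draw independent words $C^n(w_1)$ i.i.d.\ from $P_C$. Given these, draw independent words $X_2^n(w_1,w_2)$ from $\prod_iP_{X_2|C}(\cdot|C_i(w_1))$. Source~1 sends the $X_1$ component of $C^n(W_1)$, and source~2 sends $X_2^n(W_1,W_2)$.

Under~\eqref{eq:one}, the receiver looks for the unique $w_1$ such that $C^n(w_1)$ matches $O^n$. Under~\eqref{eq:both}, it looks for the unique $(w_1,w_2)$ such that $\bX^n(w_1,w_2)$ matches $O^n$, and $X_2^n(w_1,w_2)$ matches $O^n$ given $C^n(w_1)$. The true messages qualify with probability tending to one. By~\eqref{eq:false}, the probability that a wrong candidate qualifies is at most, respectively,
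\begin{gather*}
(m_1-1)\,2^{-n(I(C;O)-\epsilon/4)},\\
(m_1-1)m_2\,2^{-n(I(\bX;O)-\epsilon/4)}+(m_2-1)\,2^{-n(I(X_2;O|C)-\epsilon/4)}.
\end{gather*}
Each bound tends to zero, since $m_l-1\le2^{n(R_l-\epsilon)}$ and $m_2\le2\cdot2^{nR_2}$. A union bound over the receivers shows that one codebook serves them all.\hfill$\blacksquare$

\section{Proof of the Converse in Theorem~\ref{thm:dm}}\label{app:conv}
Fix a code, let $J$ be as in Assumption~\ref{as:order}, and put $U_i=(W_1,J^{i-1})$. Let $Q$ be uniform on $[1:n]$ and independent of everything else. Put $U=(Q,U_Q)$, and let $\bX,Y_j,Z_k$ denote the letters at time $Q$. Then $U$ determines $X_1$ and is independent of the outputs given $\bX$. Every output $O$ satisfies
\[
H(O^n)\le nH(O),\qquad H(O^n|\bX^nW_1)=nH(O|\bX),\qquad\sum_iH(O_i|U_i)=nH(O|U).
\]
By~\eqref{eq:fano} and the two directions of Lemma~\ref{lem:key}(a), for $j\in\cW$ and all $k$,
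\begin{align*}
r_1&\le\tfrac1n\bigl[H(Y_j^n)-H(Y_j^n|W_1)\bigr]\le H(Y_j)-H(Y_j|U)=I(UX_1;Y_j),\\
r_2&\le\tfrac1nH(Z_k^n|W_1)-H(Z_k|\bX)\le H(Z_k|U)-H(Z_k|\bX)=I(X_2;Z_k|UX_1).
\end{align*}
For $j\in\cS$, Lemma~\ref{lem:key}(b) and~\eqref{eq:sum} give
\[
r_1+r_2\le\tfrac1nI(\bX^n;Y_j^n)\le I(\bX;Y_j).
\]
Thus $(r_1,r_2)\in\cR$.

Finally, $\cR$ is closed. The bounds in~\eqref{eq:R} are continuous functions of the vector formed by $P_{\bX}$ and the $N+M$ entropies $H(O|UX_1)$. This vector ranges over the convex hull of the vectors $(\pi,(H_\pi(O))_O)$, where $\pi$ runs over the input PDs with $X_1$ deterministic. That hull is compact, being the convex hull of a compact set in finite dimension.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:g}: Gaussian Multicast CIFC}\label{app:g}
\subsection{Converse}
We use the conditional entropy power inequality~\cite[Ch.~2]{EK}. Let $W$ be finite-valued, and let $A,B\in\mathbb R^n$ be independent given $W$, with conditional densities and finite conditional differential entropies. Then
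\[
2^{\frac2nh(A+B|W)}\ge2^{\frac2nh(A|W)}+2^{\frac2nh(B|W)}.
\]

Fix a code and let $\kappa=\frac1n\E\langle X_1^n,X_2^n\rangle$. Then $\E\|Y_j^n\|^2\le n\sigma_j^2(\kappa)$, so
\begin{equation}\label{eq:maxent}
h(Y_j^n)\le\tfrac n2\log\bigl(2\pi e\,\sigma_j^2(\kappa)\bigr).
\end{equation}
Put $D=X_2^n+\zeta^n$, where $\zeta^n$ is independent standard Gaussian noise. Define $p$ by $h(D|W_1)=\frac n2\log(2\pi e(1+p))$. Since $W_1$ determines $X_1^n$,
\[
h(\zeta^n)\le h(D|W_1)\le h\bigl(D-\tfrac{\kappa}{P_1}X_1^n\bigr),\qquad
\tfrac1n\E\bigl\|D-\tfrac{\kappa}{P_1}X_1^n\bigr\|^2\le1+P_2-\tfrac{\kappa^2}{P_1}.
\]
Hence $0\le p\le P_2-\kappa^2/P_1$. We check~\eqref{eq:G} for $(r_1,r_2)$.
\begin{itemize}
\item For every $k$ we have $h(Z_k^n|W_1)=h(D|W_1)$, so~\eqref{eq:fano} gives~\eqref{eq:Gb}.
\item Let $j\in\cW$. Given $W_1$, the vector $Y_j^n-X_1^n$ is distributed as $b_jD$ plus independent white Gaussian noise of variance $1-b_j^2$. The entropy power inequality yields $h(Y_j^n|W_1)\ge\frac n2\log(2\pi e(1+b_j^2p))$. (For $|b_j|\in\{0,1\}$ this is an identity.) With~\eqref{eq:fano} and~\eqref{eq:maxent}, we obtain~\eqref{eq:Ga}.
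\item Let $j\in\cS$. Given $W_1$, receiver $Y_j$ observes $X_2^n$ in Gaussian noise of variance $b_j^{-2}\le1$, while $Z_1$ observes it in noise of variance~$1$. Data processing gives the premise of~\eqref{eq:sum}, and~\eqref{eq:maxent} then gives~\eqref{eq:Gc}.
\end{itemize}
The set $\cG$ is closed because $(p,\kappa)$ ranges over a compact set.

\subsection{Very Strong and Mixed Interference}
Let $(R_1,R_2)$ satisfy~\eqref{eq:G}. Take $C=(U,X_1)$ centered Gaussian with variances $P_2-p$ and $P_1$ and covariance $\kappa$. Put $X_2=U+X_v$, where $X_v\sim\mathcal N(0,p)$ is independent of $C$. Then
\begin{align*}
I(\bX;Y_j)&=\tfrac12\log\sigma_j^2(\kappa),&I(X_2;Y_j|C)&=\tfrac12\log(1+b_j^2p),\\
I(\bX;Z_k)&=\tfrac12\log\tau_k^2(\kappa),&I(X_2;Z_k|C)&=\tfrac12\log(1+p),
\end{align*}
and $I(C;Y_j)=I(\bX;Y_j)-I(X_2;Y_j|C)$. So the receivers in $\cW$ satisfy~\eqref{eq:one}, and those in $\cS$ satisfy~\eqref{eq:both}. In regime~1), every $Z_k$ also satisfies~\eqref{eq:both}, and Lemma~\ref{lem:sup} applies.

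\subsection{Weak Interference}
Keep this PD and write $Z=Z_1$. If $p=0$, then $R_2=0$ and Lemma~\ref{lem:sup} suffices. For $p>0$, put
\[
T=U+a_1X_1,\qquad\alpha=\frac p{1+p},\qquad V=X_v+\alpha T.
\]
The variable $V-\alpha Z=(1-\alpha)X_v-\alpha\zeta_1$ has variance $p/(1+p)$. Therefore
\begin{equation}\label{eq:costa}
I(V;Z)-I(C;V)=h(V|C)-h(V|Z)\ge\tfrac12\log(1+p)\ge R_2.
\end{equation}

\emph{Encoding.} Take $m_1,m_2$ and $C^n(w_1)$ as in Appendix~\ref{app:sup}. For each $w_2$, independently draw a list of $L=\lceil2^{n(I(C;V)+\epsilon/2)}\rceil$ words i.i.d.\ from $P_V$. Call $(c^n,v^n)$ \emph{typical} if all its empirical second moments are within $\delta$ of those of $(C,V)$. Source~2 selects the first word $V^n$ in list $W_2$ that is typical with $C^n(W_1)$, or the first word of the list if there is none. It sends $X_2^n=U^n+V^n-\alpha T^n$.

For a centered Gaussian PD, $\imath/n$ is an affine function of the empirical second moments, and at the nominal moments it equals the mutual information. So for small $\delta$, typical pairs have $\imath(c^n;v^n)\le n(I(C;V)+\epsilon/4)$. Let $q(c^n)$ be the probability of typicality under $P_{V|C}^n(\cdot|c^n)$. The law of large numbers gives $\E q(C^n)\to1$, so $q(C^n)\ge\frac12$ with probability tending to one. For such $c^n$, a word drawn from $P_V^n$ is typical with probability at least $\frac12\,2^{-n(I(C;V)+\epsilon/4)}$. All $L$ words then fail with probability at most $\exp(-\frac12\,2^{n\epsilon/4})$, which tends to zero.

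\emph{Decoding.} Receiver $Y_j$ looks for the unique $w_1$ such that $C^n(w_1)$ matches $Y_j^n$. Receiver $Z$ looks for the unique list containing a word that matches $Z^n$.

The inputs are fixed linear functions of the selected pair $(C^n,V^n)$, and each output is such a function plus independent noise. Given a typical pair, its empirical correlations with the noise have mean zero and variance $O(1/n)$. Hence, with probability tending to one, the joint empirical second moments of the pair, the inputs and any one output are within $O(\delta)$ of their nominal values. For small $\delta$, the transmitted words therefore match, and the power condition of Appendix~\ref{app:basic} holds.

Words belonging to other messages are independent of the outputs. By~\eqref{eq:false}, the probability that one of them matches is at most
\[
(m_1-1)\,2^{-n(I(C;Y_j)-\epsilon/4)}\ \text{ at }Y_j,\qquad(m_2-1)L\,2^{-n(I(V;Z)-\epsilon/4)}\ \text{ at }Z.
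\]
These bounds tend to zero by~\eqref{eq:Ga} and~\eqref{eq:costa}. Fixing a good codebook and letting $\delta$ and $\epsilon$ tend to zero completes the proof.\hfill$\blacksquare$

\end{document}
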